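# The number of fairness constraints needed for exact inference on any graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider recovering binary node labels from one noisy observation of each edge and each node of a graph. Bello and Honorio showed that statistical parity constraints satisfied by the true labeling can improve the guarantee for exact recovery. We study how many constraints are needed, on every graph and at all fixed noise levels. The answer is governed by the conditional entropy $H$ of the labels given the observations. For Gaussian attributes on which parity holds up to a tolerance $\sigma$, we give a polynomial-time algorithm that recovers all $n$ labels from $O(H+\sigma^2\log n+\log^2 n)$ constraints. Over a wide range of tolerances, we prove that the information-theoretic threshold is $(2+o(1))H/\log(H/\sigma^2)$. Neither result assumes anything about expansion, degrees or eigenvalues.

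## 1 Introduction

In structured prediction, many labels are predicted jointly by maximizing a score built from node and edge terms. Globerson et al. [1] proposed a generative model in which the accuracy of such predictions can be analyzed. Each node reports its label with noise, and each edge reports, with noise, whether its endpoints agree.

Approximate recovery in this model is studied in [1, 2]. Efficient exact recovery is known for random graphs and good expanders [3, 4], and for rings and grids with long-range edges [5]. On arbitrary graphs of large polylogarithmic average degree, most corrupted edges can be identified [6]. When degrees are too small, no method recovers every label, and further information is required.

Bello and Honorio [7] observed that fairness can supply this information. If the true labeling satisfies statistical parity with respect to known attributes, then each attribute gives a linear constraint. They added these constraints to a semidefinite relaxation and obtained an improved error bound in terms of the Cheeger constant and a Laplacian eigenvalue gap. They also reported gains on a small grid, and proposed approximate fairness as a direction for further work. Their bound is vacuous on large grids, however, and it does not determine how many constraints a given graph requires.

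**Contributions.** We address this question for all graphs, with parity holding up to a tolerance $\sigma$. Let $H$ be the entropy left in the labels after the edges and nodes are observed.

- In polynomial time, $O(H+\sigma^2\log n+\log^2 n)$ constraints suffice (Theorem 1).
- Without computational limits, the threshold is $(2+o(1))H/\log(H/\sigma^2)$, provided that $H\ge\log^2n$ and $H/\sigma^2$ exceeds every power of $\log n$ (Theorem 2).
- On connected vertex-transitive graphs of logarithmic degree, both results have the same explicit exponent. This gives a sharp trade-off between edges and constraints (Corollary 1).

The closest work on linear measurements is as follows. A threshold of the form $2H/\log n$ is known for pooled data with independent labels [8]. Beygi et al. [9] recover a signal from a number of measurements proportional to its description length, assuming that one can project onto a codebook. Approximate message passing has been analyzed for Lipschitz denoisers [10, 11], including sliding-window denoisers for Markov random fields [12]. Here the corresponding projection is NP-hard in the worst case, the graph is arbitrary, and the constraints are homogeneous.

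## 2 Notation and problem formulation

Let $G=(V,E)$ be a simple graph on $n$ nodes. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one endpoint in $S$, and let $N[S]$ consist of $S$ and its neighbors. The labeling $z^S$ is $z$ with its signs on $S$ reversed. Logarithms are natural.

The noise levels $p,q\in(0,1/2)$ are fixed and known. The letter $C$ denotes constants depending only on them. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$ as $n\to\infty$, uniformly over graphs and tolerances. Running times count arithmetic operations on reals and Gaussian samples.

**Statistical parity.** Let $y\in\{\pm1\}^n$ be the true labeling. Given a known tolerance $\sigma\in[0,\sqrt n]$, put $\nu=n+\sigma^2$. The attributes are independent vectors
$$a_1,\dots,a_k\sim\mathcal N\big(0,\ I-yy^\top/\nu\big),$$
which form the rows of a matrix $A$. Each parity gap $\langle a_i,y\rangle$ has variance at most $\sigma^2$. For $\sigma=0$, the attributes are random vectors in the null space of $y^\top$, so parity is exact as in [7].

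It is convenient to add a hidden coordinate. Put $\theta=(y,\sigma)/\sqrt\nu$ and $\Pi=I-\theta\theta^\top$, and identify $x\in\mathbb R^n$ with $(x,0)$. Then $a_i$ consists of the first $n$ coordinates of a $\mathcal N(0,\Pi)$ vector, and
$$\operatorname{Var}\langle a_i,x\rangle=\|\Pi x\|^2\le\|x-y\|^2+\sigma^2.\tag{1}$$

**Problem definition.** We observe $A$, together with $X_{uv}=\varepsilon_{uv}y_uy_v$ for $uv\in E$ and $c_v=\varepsilon_vy_v$ for $v\in V$. The signs $\varepsilon_{uv}$ and $\varepsilon_v$ equal $-1$ with probabilities $p$ and $q$, independently of each other and of $(y,A)$. The goal is to output $y$. We take $y$ uniform, although our recovery guarantees hold for each fixed $y$.

Put $J=\log\frac{1-p}p$ and $K=\log\frac{1-q}q$. The posterior given $(X,c)$ is proportional to $e^{f}$, where
$$f(z)=\frac J2\sum_{uv\in E}X_{uv}z_uz_v+\frac K2\sum_{v\in V}c_vz_v .$$
Define the log-loss $\iota(z)=-\log \mathbb P(y=z\mid X,c)$ and the entropy $H=\mathbb E\,\iota(y)$. Reversing a set $S$ lowers the score by
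$$W(S)=f(y)-f(y^S)=J\sum_{e\in\partial S}\varepsilon_e+K\sum_{v\in S}\varepsilon_v,$$
so $\iota(y)=\log\sum_Se^{-W(S)}$. The chain rule, followed by conditioning on all the other labels, gives
$$H\ge\sum_{v\in V}\mathbb E\log\big(1+e^{-W(\{v\})}\big).\tag{2}$$

**Remark 1.** When $\sigma=0$, one attribute determines $\pm y$ almost surely, and lattice reduction can exploit exponentially precise equations [13]. A tolerance is what makes the number of constraints meaningful. The reader may keep $\sigma=1$ in mind.

## 3 The number of statistical parity constraints needed for exact recovery

Our algorithm alternates two steps. It converts the constraints and a current estimate into new node observations, and it maximizes the score with these observations added. The new observations have the following form.

**Definition 1 (Reading).** Given $g\in\mathbb R^n$ and $s>0$, a vector $h$ is a *$g$-reading of strength $s$* if
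$$h=\kappa y+(g+\xi)/\sqrt s\qquad\text{for some }\kappa\ge3/4\text{ and }\|\xi\|^2\le\log n .$$

### 3.1 Maximizing the score

We build the graph one edge at a time while maintaining an optimal labeling. A node $v$ that has few edges so far may temporarily borrow the observation of a neighbor $u$, using $X_{uv}c_u$ as evidence for $y_v$.

**Definition 2 (Partial model).** Fix an integer $M\ge2$. A *partial model* consists of a subgraph $\Gamma\subseteq G$ and a set of *loans* $(v,u)$, where $v\in V(\Gamma)$ and $uv\in E\setminus E(\Gamma)$. Let $\ell(v)$ count the loans $(v,u)$ received by $v$. We require that:

- each edge carries at most one loan;
- each node lends at most $M$ times;
- $\deg_\Gamma(v)+\ell(v)/M\ge M$ for all but at most one node of $\Gamma$.

Taking boundaries in $\Gamma$, put $w(S)=|S|+|\partial S|+\sum_{v\in S}\ell(v)/M$. A *cluster* is a pair $(S,S')$ whose union is nonempty and connected in $\Gamma$. Its weight is $w(S)+w(S')$.

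We count clusters by random contraction, an idea from the counting of small cuts [14].

**Lemma 1.** For every $\epsilon>0$ there is an $M$ such that every partial model has at most $2Mne^{\epsilon t}$ clusters of weight at most $t$, for all integers $t\ge1$.

*Proof.* Fix such a cluster and put $R=S\cup S'$. Color each node by its memberships in $S$ and $S'$, calling the color outside $R$ blank. There are at most $t$ bichromatic edges, and $|N[R]|\le t$.

Let $m_v$ be the number of neighbors of $v$ with the same color. Apart from one exceptional node, $m_v<M/2$ implies that the bichromatic degree of $v$ plus $\ell(v)/M$ exceeds $M/2$. These quantities sum to at most $2t$ over $R$. Hence at most $1+4t/M$ nodes of $R$ have $m_v<M/2$.

Keep each edge of $\Gamma$ independently with probability $\rho=M^{-1/2}$. With probability at least $(1-\rho)^t$, no bichromatic edge is kept. Conditional on this, the expected number of components in $R$ is at most
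$$\sum_{v\in R}\mathbb E\frac1{1+\mathrm{Bin}(m_v,\rho)}\le\sum_{v\in R}\min\Big\{1,\frac1{\rho(m_v+1)}\Big\}\le1+6\rho t .$$
So, with probability at least $(1-\rho)^t/2$, the set $R$ is a union of at most $r=2+12\rho t$ monochromatic components. In this case call the cluster *compatible*.

Now fix the kept edges. A compatible cluster can be encoded as follows. Start by querying the color of a node of $R$. Whenever an answer is not blank, give that color to the entire component of the queried node. Next query the first uncolored, unqueried node adjacent to the colored set.

Since $R$ is connected, this determines the cluster in at most $t$ queries, of which at most $r$ have nonblank answers. After padding with blanks, there are at most $\rho^{-r}(1+3\rho)^t$ answer sequences, and there are at most $n$ starting nodes. Taking expectations, the total number of clusters is at most
$$2Mn\left[\frac{(1+3\rho)\rho^{-12\rho}}{1-\rho}\right]^t.$$
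The bracket tends to $1$ as $M\to\infty$. ∎

**Lemma 2.** There are a constant $D=D(p,q)$ and an $n^C$-time algorithm with the following property. Suppose every degree of $G$ is zero or at least $D$. Fix $s>0$, and let $g$ be standard Gaussian and independent of $(y,X,c)$. With probability $1-O(n^{-3})$:

(i) the algorithm finds a maximizer of $f$, and a maximizer of $f+\frac s2\langle h,\cdot\rangle$ for every $g$-reading $h$ of strength $s$;

(ii) every connected set $S$ satisfies $|S|+|\partial S|\le C(|W(S)|+\log n)$.

*Proof.* Isolated nodes are trivial, so discard them. We treat $f$ itself as the case $s=0$. Put $D=M^2$, with $M$ chosen below.

*A sequence of partial models.* Order the nodes by maximum adjacency [15]: always choose a remaining node with the most neighbors already chosen. Call a node a *seed* if it has fewer than $M$ earlier neighbors.

Process the nodes in this order. First insert $v$ as an isolated node and, if it is a seed, give it a loan from each later neighbor. Then insert the edges $uv$ to earlier neighbors one at a time, each time cancelling the loan $(u,v)$ if it exists.

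Every stage is a partial model. Indeed, when a seed is chosen, each remaining node has fewer than $M$ chosen neighbors. A node therefore lends only to its first $M$ neighbors. A fully processed non-seed has at least $M$ edges. For a fully processed seed, each of its at least $M^2$ edges is either present or carries a loan to it. There are at most $n^2$ stages, and the last is $G$ with no loans.

Give each stage the score
$$\Phi(z)=\frac J2\sum_{uv\in E(\Gamma)}X_{uv}z_uz_v+\frac12\sum_{v\in V(\Gamma)}(Kc_v+sh_v)z_v+\frac1{2M}\sum_{\text{loans }(v,u)}X_{uv}c_uz_v .$$

*Heavy clusters are costly.* Let $W_0(S)$ be the loss $\Phi(y)-\Phi(y^S)$ without the terms involving $h$. It is the sum of the independent variables $J\varepsilon_e$ for $e\in\partial S$ and
$$\varepsilon_u\Big(K\,1_{u\in S}+\frac1M\sum_{v\in S:\,(v,u)\text{ a loan}}\varepsilon_{uv}\Big),\qquad u\in V.$$
Give each edge variable weight $1$. Give the variable of $u$ weight $1_{u\in S}$ plus $1/M$ for each of its loans into $S$. These weights are at most $2$ and sum to $w(S)$.

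Each variable has mean at least a positive constant times its weight, and absolute value at most $C$ times its weight. Hoeffding's lemma gives $\lambda\in(0,1]$ and $\gamma>0$, both independent of $M$, with $\mathbb Ee^{-\lambda W_0(S)}\le e^{-2\gamma w(S)}$. The same bound holds for
$$Z(S)=W_0(S)+\frac s2|S|+\sqrt s\sum_{v\in S}y_vg_v,$$
because the extra factor is $e^{-\lambda(1-\lambda)s|S|/2}\le1$.

Thus a cluster of weight $\omega$ satisfies
$$\mathbb P\big(\max\{Z(S),Z(S')\}\le x\big)\le e^{\lambda x-\gamma\omega}.$$
Choose $M$ from Lemma 1 with $\epsilon=\gamma/3$. By a union bound, with probability $1-O(n^{-3})$, every cluster at every stage satisfies
$$\lambda\max\{Z(S),Z(S')\}\ge\gamma\omega/3-6\log n.\tag{3}$$
Taking $s=0$ and $S'=S$ at the last stage proves (ii). Also, since $\sqrt{s|S|}\,\|\xi\|\le s|S|/4+\|\xi\|^2$, every $g$-reading satisfies
$$\Phi(y)-\Phi(y^S)\ge Z(S)-\log n.\tag{4}$$

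*Updating the optimum.* Inserting an isolated node requires choosing one sign. Suppose an edge $uv$ is inserted. Only terms in $z_u,z_v$ change, and the loss of any set changes by at most $J+1$.

Let $z$ be an old maximizer, let $z'$ be a new maximizer nearest to it, and let $Q$ be the set where they differ. If a component $Q_0$ of $Q$ avoided both $u$ and $v$, we would have
$$\Phi_{\rm new}(z')-\Phi_{\rm new}\big((z')^{Q_0}\big)=\Phi_{\rm old}(z^{Q_0})-\Phi_{\rm old}(z)\le0.$$
This contradicts the choice of $z'$. So $Q$ is empty or connected in the new graph.

Suppose $Q$ is nonempty. Let $F,F'$ be the sets where $z,z'$ differ from $y$, and let $R$ be the component of $F\cup F'$ containing $Q$. Losses add over disjoint nonadjacent sets. As in the flipping lemma of [1], optimality implies that $F\cap R$ has nonpositive old loss and $F'\cap R$ has nonpositive new loss. By (3) and (4), the cluster $(F\cap R,F'\cap R)$ has weight at most $L=\lceil C\log n\rceil$. Hence $|N[Q]|\le L$.

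There are at most $n2^L$ connected sets with $|N[Q]|\le L$. They can be listed by starting at a node and branching on the membership of each successive neighbor. The algorithm tries reversing each such set and keeps the best labeling, including the current one. By induction it holds a maximizer at every stage. ∎

### 3.2 Removing the degree assumption

For an arbitrary $G$, repeatedly choose a node with degree between $1$ and $D-1$ and delete its edges. Call the result $G'$, and let $f',W',\iota'$ be the corresponding quantities. Lemma 2 applies to $G'$.

**Lemma 3.** For every graph $G$:

(i) $|\iota(z)-\iota'(z)|\le CH$ for all $z$;

(ii) with probability $1-O(n^{-3})$, every $F\subseteq V$ satisfies
$$|F|+|\partial F|\le C\big(\iota(y)+\iota(y^F)+H\big)\log n;$$

(iii) $\operatorname{Var}\iota(y)\le C(H\log n+1)$.

*Proof.* (i) Suppose $r$ nodes are chosen. At most $Dr$ edges are deleted, and these include every edge incident to a chosen node. So at least $r/2$ chosen nodes have original degree at most $4D$. By (2), $r\le CH$. Each deleted edge changes the log-loss by at most $J$.

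(ii) Let $S_1,\dots,S_m$ be the components of $F$ in $G'$, and put $W_i=W'(S_i)$. Summing over the labelings obtained from $y$, or from $y^F$, by reversing some of these components gives
$$\sum_i\log(1+e^{-W_i})\le\iota'(y),\qquad\sum_i\log(1+e^{W_i})\le\iota'(y^F).$$
Since $\log(2+2\cosh x)\ge(1+|x|)/2$, we get $\sum_i(1+|W_i|)\le2\iota'(y)+2\iota'(y^F)$. Apply Lemma 2(ii) to each component, add the at most $CH$ deleted edges, and use (i).

(iii) Let $y^F$ be a fresh sample from the posterior. Reversing $\varepsilon_e$ changes $\iota(y)$ by $\log(1+\pi_e(e^{\pm2J}-1))$, where $\pi_e$ is the conditional probability that $e\in\partial F$. This is at most $C\pi_e$ in absolute value. The same holds for $\varepsilon_v$ and the event $v\in F$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\iota(y)\le C\,\mathbb E(|F|+|\partial F|).$$
Now use (ii) and $\mathbb E\,\iota(y^F)=H$. On the exceptional event, use $|F|+|\partial F|\le n^2$. ∎

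### 3.3 From constraints to node observations

The next lemma shows that $k$ constraints and an estimate with squared error $e$ yield node observations of strength about $k/(e+\sigma^2)$. The same constraints serve in every round. The proof uses Bolthausen's Gaussian conditioning [16], implemented by successive rotations as in [17].

**Lemma 4.** Let $\sigma\ge1$, $k\ge\log^2n$, $T=O(\log\log n)$ and $\mu=(1-2q)/2$. Fix $s_1,\dots,s_T>0$. There is a polynomial-time procedure that, in round $j$, receives $x_j\in\mathbb R^n$ and returns $h_j\in\mathbb R^n$, with the following guarantee.

Suppose $x_1=c$, and each later $x_j$ is a function of $(X,c)$ and earlier replies. Then there are vectors $g_j$, each standard Gaussian and independent of $(y,X,c)$, such that w.h.p. $h_j$ is a $g_j$-reading of strength $s_j$ for every $j$ satisfying
$$s_j\big(\|x_j-y\|^2+\sigma^2\big)\le\mu^2k/8.\tag{5}$$

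*Proof.* Condition on $(y,X,c)$ and work in $\mathbb R^{n+1}$. The procedure computes only the first $n$ coordinates of the vectors below. Split the rows into a main block $A_0$ of $k_0=\lceil k/2\rceil$ rows and $T$ batches of $\lfloor k/(2T)\rfloor$ rows.

Let $\mathcal X_j=\operatorname{span}(x_1,\dots,x_j)$. If $x_j\in\mathcal X_{j-1}$, use a coordinate vector outside $\mathcal X_{j-1}$ in its place. The span still contains the submitted vector. Put
$$u=\sqrt{\log n},\qquad\eta=\sqrt{T(T+u)/k},$$
so that $\eta\sqrt T=o(1)$. All estimates below hold together w.h.p. We may assume $\langle c,y\rangle\ge\mu n$ when proving them.

*Estimating the geometry.* Since $\sigma>0$, the form $\langle\Pi x,\Pi x'\rangle$ is an inner product on $\mathbb R^n$. Let $d_1,d_2,\dots$ be the Gram–Schmidt orthonormalization of the $x_j$ in this inner product. Define
$$\tau_j=\sum_{i\le j}\langle d_i,\theta\rangle^2=\max_{0\ne x\in\mathcal X_j}\frac{\langle x,\theta\rangle^2}{\|\Pi x\|^2}=\frac{1-\operatorname{dist}(\theta,\mathcal X_j)^2}{\operatorname{dist}(\theta,\mathcal X_j)^2}.$$
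Because $\mathcal X_j$ contains $c$ and the submitted vector $x_j$,
$$\tau_j\ge\frac{\mu^2}2\max\Big\{1,\ \frac{\nu}{\|x_j-y\|^2+\sigma^2}\Big\}.\tag{6}$$

Batch $j$ is independent of $\mathcal X_j$. Its empirical inner product on $\mathcal X_j$ has a Gram matrix $\hat B$ in the basis $d_1,\dots,d_j$. With probability $1-2e^{-u}$, we have $\|\hat B-I\|=O(\eta)$, by the singular value bound for Gaussian matrices [18, Theorem 4.6.1].

Compute the $j$th Gram–Schmidt vector $\hat d_j$ in this empirical inner product. Its coordinates form the last column of $\hat B^{-1}$, divided by $\sqrt{(\hat B^{-1})_{jj}}$. Hence, with $\beta_j=\langle\hat d_j,\theta\rangle$,
$$\|\Pi(\hat d_j-d_j)\|=O(\eta),\qquad|\beta_j-\langle d_j,\theta\rangle|=O(\eta\sqrt{\tau_j}).$$
In particular, $\beta_1$ is bounded below by a positive constant.

Since $\langle\hat d_j,\hat d_1\rangle=\beta_j\beta_1+1_{j=1}+O(\eta)$, we can estimate $\beta_j$ by
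$$b_j=\frac{\langle\hat d_j,\hat d_1\rangle-1_{j=1}}{\sqrt{\|\hat d_1\|^2-1}},$$
setting $b_j=0$ if $\|\hat d_1\|\le1$. These estimates satisfy
$$|b_j-\beta_j|=O\big(\eta(1+|b_j|)\big),\qquad\sum_{i\le j}b_i^2\ge(1-o(1))\tau_j.\tag{7}$$

*Extracting one row per round.* We maintain a matrix $A_{j-1}$ whose $k_0-j+1$ rows are, conditional on the past, independent standard Gaussians on $(\mathcal X_{j-1}+\mathbb R\theta)^\perp$. The projection of $x_j$ onto this space is a positive multiple of the unit vector $\Pi d_j$.

Apply an orthogonal transformation to the rows, chosen from $A_{j-1}x_j$ alone, that sends this vector to a positive multiple of the first coordinate vector. The row components orthogonal to $\Pi d_j$ are independent of this transformation, and their law is invariant under it. So the first row becomes
$$r_j=\chi_j\Pi d_j+\zeta_j,$$
where $\chi_j^2$ is chi-squared with $k_0-j+1$ degrees of freedom and $\zeta_j$ is standard Gaussian on $(\mathcal X_j+\mathbb R\theta)^\perp$. The remaining rows are independent standard Gaussians on that space, and they form $A_j$.

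For the analysis, draw an independent standard Gaussian $\zeta_j'$ on $\mathcal X_j+\mathbb R\theta$, and put $\tilde g_j=\zeta_j'-\zeta_j$. Conditional on the past and batch $j$, this is standard Gaussian on $\mathbb R^{n+1}$. The procedure computes
$$o_j=\sqrt{k_0}\,\hat d_j-r_j=\sqrt{k_0}\,\beta_j\theta+\tilde g_j+\tilde\xi_j,$$
where
$$\tilde\xi_j=\sqrt{k_0}\,\Pi(\hat d_j-d_j)+(\sqrt{k_0}-\chi_j)\Pi d_j-\zeta_j'.$$
Concentration of Gaussian norms gives $\|\tilde\xi_j\|^2=O(T(T+u))$. Therefore $\sum_j\|\tilde\xi_j\|^2=o(\log n)$.

*The reply.* In round $j$, put $\tau=s_j\nu/k_0$. For $i\le j$ define
$$\alpha_i=\frac1{b_i}\min\Big\{b_i^2,\ \Big(\tau-\sum_{l<i}b_l^2\Big)_+\Big\},$$
with $\alpha_i=0$ if $b_i=0$. We always have $\sum\alpha_i^2\le\sum\alpha_ib_i\le\tau$. Draw a fresh standard Gaussian $\tilde g$ and return the first $n$ coordinates of
$$\frac{\sqrt\nu}{\tau\sqrt{k_0}}\Big(\sum_{i\le j}\alpha_io_i+\sqrt{\tau-\textstyle\sum\alpha_i^2}\ \tilde g\Big).$$
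This reply equals $\kappa y+(g_j+\xi)/\sqrt{s_j}$, where, on those coordinates,
$$\kappa=\frac{\sum\alpha_i\beta_i}\tau,\qquad g_j=\frac{\sum\alpha_i\tilde g_i+\sqrt{\tau-\sum\alpha_i^2}\,\tilde g}{\sqrt\tau},\qquad\xi=\frac{\sum\alpha_i\tilde\xi_i}{\sqrt\tau}.$$

Each $\alpha_i$ is determined before $\tilde g_i$ is revealed. Computing the characteristic function by successive conditioning shows that $g_j$ is exactly standard Gaussian, whether or not the estimates above hold. Cauchy–Schwarz gives $\|\xi\|^2=o(\log n)$.

Finally, suppose (5) holds. Then (6) gives $\tau_j\ge2\tau$, so (7) gives $\sum\alpha_ib_i=\tau$. If $\tau\le b_1^2$, then $\sum|\alpha_i|=\tau/b_1$. Otherwise $\sum|\alpha_i|\le\sqrt{T\tau}\le\sqrt T\,\tau/b_1$. In both cases (7) yields $\kappa=1+O(\eta\sqrt T)\ge3/4$. ∎

### 3.4 Main results

**Theorem 1.** For all $p,q\in(0,1/2)$ there are a constant $C$ and a polynomial-time algorithm with the following property. For every graph $G$ and every $\sigma\in[0,\sqrt n]$, the algorithm outputs $y$ w.h.p. whenever
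$$k\ge C\big(H+\sigma^2\log n+\log^2n\big).$$
The algorithm does not need to know $H$.

*Proof.* If $\sigma<1$, multiply each attribute by $\sqrt{\nu/(n+1)}$ and add independent Gaussian noise of variance $1-\nu/(n+1)$ to each entry. This produces the model with $\sigma=1$. So assume $\sigma\ge1$.

Put $s_j=2^{j-2}/\log^2n$, and let $T$ be the first index with $s_T>16\log n$. The algorithm is as follows, with all maximizations carried out by Lemma 2.

1. Compute $G'$. Submit $x_1=c$ to the procedure of Lemma 4 and ignore the reply.
2. Let $x_2$ maximize $f'$.
3. For $j=2,\dots,T$, submit $x_j$, receive $h_j$, and let $x_{j+1}$ maximize $f'+\frac{s_j}2\langle h_j,\cdot\rangle$.
4. Output the coordinatewise signs of $h_T$.

Since $T=O(\log\log n)$, the conclusions of Lemma 4, and of Lemma 2 for every pair $(s_j,g_j)$, hold together w.h.p. Lemma 3 and Chebyshev's inequality give, w.h.p.,
$$\iota'(y)\le C(H+\log^2n).$$
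As $\iota'(x_2)\le\iota'(y)$, Lemma 3 also gives $\|x_2-y\|^2\le C(H+\log^2n)\log n$. Thus (5) holds for $j=2$.

For the inductive step we use an exponential moment bound of the kind used in minimum description length estimation [19]. Write $s=s_j$ and $g=g_j$. Then
$$\mathbb E_g\sum_z\exp\Big(f'(z)-f'(y)+\tfrac{\sqrt s}2\langle g,z-y\rangle-\tfrac s8\|z-y\|^2\Big)=e^{\iota'(y)}.$$
By Markov's inequality, with probability at least $1-1/n$, every exponent is at most $\iota'(y)+\log n$. Assume this for all $j$.

Suppose (5) holds in round $j$, so that $h_j$ is a reading. Put $z=x_{j+1}$ and $r=\sqrt s\,\|z-y\|$. Optimality of $z$ and the identity $\langle y,z-y\rangle=-\|z-y\|^2/2$ give
$$
\begin{aligned}
0&\le f'(z)-f'(y)-\frac{\kappa r^2}4+\frac{\sqrt s}2\langle g+\xi,z-y\rangle\\
&\le\iota'(y)+\log n-\frac{r^2}{16}+\frac r2\sqrt{\log n}.
\end{aligned}
$$
Hence $r^2\le32(\iota'(y)+3\log n)$. For $j<T$ it follows that
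$$s_{j+1}\big(\|x_{j+1}-y\|^2+\sigma^2\big)\le64\big(\iota'(y)+3\log n\big)+32\sigma^2\log n\le\mu^2k/8,$$
provided the constant in the theorem is large enough. By induction, $h_T$ is a reading.

W.h.p. $\|g_T\|_\infty\le2\sqrt{\log n}$. Then every coordinate of $h_T-\kappa y$ has absolute value at most $3\sqrt{\log n/s_T}<3/4$, so all the signs are correct. ∎

We next locate the information-theoretic threshold.

**Theorem 2.** Fix $\delta\in(0,1)$. Let $G$ be any graph with $H\ge\log^2n$, and let $\sigma\in(0,\sqrt n]$.

(a) If $k\log\big(4+CH\log n/\sigma^2\big)\le(2-\delta)H$, then every estimator outputs $y$ with probability $o(1)$.

(b) If $k\log\big(1+H/(8\sigma^2\log n)\big)\ge(2+\delta)H$, then some estimator outputs $y$ w.h.p.

In particular, if $\log(H/\sigma^2)/\log\log n\to\infty$, the threshold for exact recovery is
$$k=(2+o(1))\frac{H}{\log(H/\sigma^2)}.$$

*Proof.* By Lemma 3(iii), w.h.p. $|\iota(y)-H|\le\delta H/8$. Write $P_{z,\sigma}$ for the law of $A$ under labeling $z$ and tolerance $\sigma>0$. Relative to the standard Gaussian, each row has density
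$$\sqrt{(n+\sigma^2)/\sigma^2}\ \exp\big(-\langle a,z\rangle^2/2\sigma^2\big).$$

(a) We use a change of measure, as in the converse of Verdú and Han [20]. Let $\hat z$ maximize $f$. By Lemma 3(ii), w.h.p. $\|\hat z-y\|^2\le C_1H\log n$, where $C_1$ depends only on $p,q$. Put $\hat\sigma^2=\sigma^2+C_1H\log n$ and $Q=P_{\hat z,\hat\sigma}$. The measure $Q$ depends only on $(X,c)$, and
$$\log\frac{dP_{y,\sigma}}{dQ}(A)\le\frac k2\log\frac{\hat\sigma^2}{\sigma^2}+\frac{\|A\hat z\|^2}{2\hat\sigma^2}.$$
On the event above, (1) shows that the last term is stochastically dominated by $\chi_k^2/2$. Since $\mathbb Ee^{\chi_k^2/4}=2^{k/2}$, it is w.h.p. at most $k\log2+\delta H/8$. Taking $C=4C_1$, we get w.h.p.
$$\frac{dP_{y,\sigma}}{dQ}(A)\le e^{(1-3\delta/8)H},\qquad e^{-\iota(y)}\le e^{-(1-\delta/8)H}.$$
Conditional on $(X,c)$, the probability that both inequalities hold and an estimator $\hat y$ is correct is at most
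$$e^{-\delta H/4}\sum_zQ(\hat y=z)=e^{-\delta H/4}=o(1).$$

(b) The list $\{z:\iota(z)\le(1+\delta/4)H\}$ has at most $e^{(1+\delta/4)H}$ members and contains $y$ w.h.p. Choose the member that maximizes the likelihood of $A$. Output it or its negative, whichever has the larger inner product with $c$. Since $\langle c,y\rangle>0$ w.h.p., it suffices to exclude every $z\ne\pm y$.

Let $d\in[1,n/2]$ be the Hamming distance from $z$ to $\{y,-y\}$. The matrix $(yy^\top+zz^\top)/2$ has nonzero eigenvalues $d$ and $n-d$. Hence the Bhattacharyya coefficient of the two row distributions is
$$\Big(\frac{\sigma^2\nu}{(\sigma^2+d)(\nu-d)}\Big)^{1/2}=\Big(1+\frac{d(n-d)}{\sigma^2\nu}\Big)^{-1/2}.$$
So $z$ is at least as likely as $y$ with probability at most $(1+d/4\sigma^2)^{-k/2}$.

Put $d_0=H/(2\log n)$. Members with $d\ge d_0$ contribute at most $e^{(1+\delta/4)H}e^{-(1+\delta/2)H}=o(1)$ to the union bound. For $d<d_0$, concavity gives
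$$\frac k2\log\Big(1+\frac d{4\sigma^2}\Big)\ge\frac d{d_0}H=2d\log n.$$
These members contribute at most $\sum_{d\ge1}2n^dn^{-2d}=o(1)$. ∎

## 4 Discussion

The two theorems show that the efficient algorithm is close to optimal on every graph. Suppose $\sigma\ge n^{-O(1)}$ and some estimator succeeds with $k$ constraints. Theorem 2(a) forces $H=O(k\log n+\log^2n)$, so our algorithm succeeds with $O((k+\sigma^2+\log n)\log n)$ constraints. If $H\ge\log^2n$ and $\sigma^2=H/\log n$, the gap is smaller: $O(H)$ constraints suffice in polynomial time, and $\Omega(H/\log\log n)$ are necessary.

### 4.1 On grids and other sparse graphs

The error bound of [7] has the form $2n\exp(-\psi)$, where $\psi$ tends to zero with two quantities $\epsilon_1$ and $\epsilon_2$. The first is at most the gap between the third and second Laplacian eigenvalues, and the second is controlled by the Cheeger constant. Both vanish on growing grids.

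For any graph of bounded average degree, (2) gives $H=\Theta(n)$. At $\sigma=1$, the information-theoretic threshold is therefore $(2+o(1))H/\log n=\Theta(n/\log n)$. A bounded number of constraints can give exact recovery only if $\sigma$ is exponentially small in $n$. Thus the near-perfect recovery seen in [7] with two constraints on 64 nodes cannot persist on large grids at any inverse-polynomial tolerance in our model.

### 4.2 On trading edges for constraints

At logarithmic degree, the entropy has an explicit exponent. Put $I_p=-\log\big(2\sqrt{p(1-p)}\big)$.

**Corollary 1.** Let $G$ be $d$-regular and $d$-edge-connected, where $d=(\alpha+o(1))\log n$ and $\alpha>0$. Let $\sigma=1$ and $k=\lceil n^\beta\rceil$ with $0<\beta<1$.

- If $\alpha I_p+\beta>1$, exact recovery is achievable w.h.p. in polynomial time.
- If $\alpha I_p+\beta<1$, every estimator fails w.h.p.

*Proof.* By Theorems 1 and 2, it suffices to show $H=n^{1-\alpha I_p+o(1)}$. The lower bound follows from (2), because
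$$\mathbb P(W(\{v\})\le0)\ge q\,\mathbb P(\mathrm{Bin}(d,p)\ge d/2)=e^{-I_pd-o(d)}.$$

For the upper bound, let $F$ be the error set of a maximizer of $f$. Each of its components $S$ has $W(S)\le0$. For large $n$ and every nonempty $S$, edge connectivity gives
$$\mathbb P(W(S)\le0)\le\mathbb Ee^{-W(S)/2}=e^{-I_p|\partial S|-I_q|S|}\le e^{-\max\{I_pd,\ c_0w(S)\}},$$
where $c_0=\min\{I_p,I_q\}$ and $w(S)=|S|+|\partial S|$.

For any fixed $\epsilon>0$ and large $n$, Lemma 1 applies to $G$ with no loans. Summing over the clusters $(S,\emptyset)$ and then letting $\epsilon\to0$ gives $\mathbb E|F|\le ne^{-I_pd+o(d)}$. Finally, $(X,c,F)$ determines $y$. Hence $H$ is at most $n$ times the binary entropy of $\mathbb E|F|/n$. ∎

Every connected vertex-transitive graph has edge connectivity equal to its degree [21]. So the same threshold holds for Cayley expanders, hypercubes, and rings in which each node is joined to its $d$ nearest nodes, although their expansion differs by polynomial factors.

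## 5 Concluding remarks

The entropy left by the graph determines how many fairness constraints exact inference needs. The mechanism is that constraints turn an accurate estimate into strong node observations, which in turn produce a more accurate estimate.

Three questions remain open.

1. **The logarithmic gap.** We do not know whether the gap between the efficient and information-theoretic bounds is necessary. A similar gap appears for pooled data with independent labels [22].
2. **Weak node observations.** Our constants, including the exponent of the running time, deteriorate as $p$ or $q$ approaches $1/2$. The model without node observations is not covered.
3. **Other attributes.** Lemma 4 uses rotational invariance, so binary group indicators would need a different argument.

## References

[1] A. Globerson, T. Roughgarden, D. Sontag, C. Yildirim. How hard is inference for structured prediction? ICML, 2015. See also arXiv:1409.5834.

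[2] D. Foster, D. Reichman, K. Sridharan. Inference in sparse graphs with pairwise measurements and side information. arXiv:1703.02728.

[3] E. Abbe, A. Bandeira, A. Bracher, A. Singer. Decoding binary node labels from censored edge measurements. arXiv:1404.4749.

[4] K. Bello, J. Honorio. Exact inference in structured prediction. NeurIPS, 2019.

[5] Y. Chen, G. Kamath, C. Suh, D. Tse. Community recovery in graphs with locality. arXiv:1602.03828.

[6] V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897.

[7] K. Bello, J. Honorio. Fairness constraints can help exact inference in structured prediction. arXiv:2007.00218.

[8] J. Scarlett, V. Cevher. Phase transitions in the pooled data problem. NeurIPS, 2017.

[9] S. Beygi, S. Jalali, A. Maleki, U. Mitra. An efficient algorithm for compression-based compressed sensing. arXiv:1704.01992.

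[10] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. arXiv:1708.03950.

[11] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.

[12] Y. Ma, C. Rush, D. Baron. Analysis of approximate message passing with non-separable denoisers and Markov random field priors. arXiv:1905.03913.

[13] I. Zadik, D. Gamarnik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

[14] D. Karger, C. Stein. A new approach to the minimum cut problem. J. ACM, 1996.

[15] H. Nagamochi, T. Ibaraki. Computing edge-connectivity in multigraphs and capacitated graphs. SIAM J. Discrete Math., 1992.

[16] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

[17] Y. M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. IEEE Trans. Inf. Theory, 2021.

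[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Barron, T. Cover. Minimum complexity density estimation. IEEE Trans. Inf. Theory, 1991.

[20] S. Verdú, T. S. Han. A general formula for channel capacity. IEEE Trans. Inf. Theory, 1994.

[21] W. Mader. Minimale $n$-fach kantenzusammenhängende Graphen. Math. Ann., 1971.

[22] A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborová, M. Jordan. Decoding from pooled data: phase transitions of message passing. IEEE Trans. Inf. Theory, 2019.
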